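# Sharp Regret Limits for Staged Randomized Q-Learning with Small Ensembles in Continuing Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Staged Q-learning with randomized learning rates explores by committing the largest of $J$ noisy value estimates, called heads. In continuing discounted MDPs, D-RandQ is known to have action-gap regret $O(T/\sqrt{\log T})$ with $\Theta(\log T)$ heads, while its experiments use 16. We determine what small ensembles can achieve at a fixed discount $\gamma\ge 1/2$.

For any fixed numbers of heads, states and actions (at least two of each of the last two), the worst-case high-probability regret of D-RandQ is $\Theta(T\log\log T/\log T)$.

We then consider every algorithm that acts greedily on such commits, with any stage schedule and any data-independent learning rates in $[0,1]$. The rates are drawn afresh for each pair and stage, but may be correlated across heads. The algorithm's *overhead* is its number of stages plus its cumulative optimism on a reward-free loop. If $2^J=o(\log T)$ and the overhead is at most $T^\alpha$, the worst-case regret is at least $T^{1-\alpha-o(1)}$, a rate that one head already attains. This holds with two states for $\alpha<1/4$. It holds for all $\alpha<1/2$ with $O(\log T)$ states if single-action states are allowed.

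For $2^J\asymp\log T$ and regret targets of at least $T^{3/4}$, we identify the optimal failure probability up to replacing $S$ by $S-1$. Finally, two heads with learning rates outside $[0,1]$ achieve $\widetilde O(\sqrt T)$ regret with polylogarithmic overhead.

## 1 Introduction

Learning-rate randomization replaces the exploration bonus of Q-learning by an ensemble. Each head averages the same targets with its own random weights, and the largest head serves as an optimistic estimate (Tiapkin et al., 2023; Wang et al., 2026). Anonymous (2027) carried this design to continuing discounted MDPs. Their algorithm, D-RandQ, has regret $O(T/\sqrt{\log T})$ for fixed problem parameters.

That work leaves the role of the ensemble unsettled. Its proof requires several hundred heads on the reported tasks, and its experiments use 16. An ablation that removes the randomization shows no resolved change in performance. The algorithm also has a second source of optimism, since every stage restarts from an inflated prior value. This raises a question: ***how much regret can a small randomized ensemble remove, beyond what its prior already removes?***

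### 1.1 Main contributions

The results below are for fixed $\gamma\in[1/2,1)$.

- **Exact rate of D-RandQ.** For fixed $S,A\ge2$, we improve the known bound to $O(T\log\log T/\log T)$, both at the certified ensemble size and with a single head. For every fixed number of heads this is tight (Theorem 1).
- **A lower bound for all learning-rate laws.** We study algorithms that reset their heads at each stage, use data-independent rates in $[0,1]$, and act on committed values. When $2^J=o(\log T)$, no law or schedule improves the exponents in the overhead–regret tradeoff of one head (Theorem 2 and Corollary 1). Beta rates nearly match our bound on the failure probability at the transition (Theorem 3 and Corollary 2).
- **An example that crosses the barrier.** For fixed $S$ and $A$, two heads with real-valued learning rates have polylogarithmic overhead and $\widetilde O(\sqrt T)$ regret (Proposition 1).

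### 1.2 Related work

| Algorithm | Heads | Worst-case regret | Source |
|---|---|---|---|
| D-RandQ | $\Theta(\log T)$ | $O(T/\sqrt{\log T})$ | Anonymous (2027) |
| D-RandQ | $1\le J\le\log^2T$ | $O(T\log\log T/\log T)$ | Theorem 1 |
| D-RandQ | fixed | $\Theta(T\log\log T/\log T)$ | Theorem 1 |
| Any staged ensemble | $2^J=o(\log T)$ | $T^{1-o(1)}$ | Corollary 1 |
| Beta ensemble | $\log_2\log T+\omega(1)$ | $\widetilde O(\sqrt T)$ | Theorem 3 |
| Real-valued rates | $2$ | $\widetilde O(\sqrt T)$ | Proposition 1 |

Table 1: High-probability rates for fixed $S,A,\gamma$. The last three rows concern algorithms with polylogarithmic overhead.

**Randomized learning rates and discounted control.** The guarantees of Tiapkin et al. (2023), Wang et al. (2026) and Anonymous (2027) use ensembles logarithmic in $T$. We know of no lower bound covering all learning-rate laws. Algorithms with explicit bonuses already attain square-root regret in discounted MDPs (Ji & Li, 2023; Zamir et al., 2026), so our limits concern the exploration mechanism. Our upper bounds reuse the occurrence matrix of Anonymous (2027), which builds on the weight counting of Jin et al. (2018). Exploration by optimistic initial values was analyzed by Even-Dar & Mansour (2001).

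**Ensembles as confidence bounds.** The maximum of $J$ independent median-unbiased estimates misses its target with probability at most $2^{-J}$. This fact underlies the HulC (Kuchibhotla et al., 2021). Related ensemble estimates give regret upper bounds in bandits and episodic MDPs (Cassel et al., 2024; Cassel & Rosenberg, 2026). Ensemble sampling, which follows a randomly chosen member, is a different mechanism (Janz et al., 2026).

It is well known that an underestimated action may never be retried (Kveton et al., 2019; Banihashem et al., 2023). Our work is to count how often discounting forces an arbitrary ensemble to take that risk, and to prevent bootstrapped optimism from protecting it.

## 2 Problem setup

**Discounted MDP.** The MDP has $S\ge2$ states, $A\ge2$ actions and discount $\gamma\in[1/2,1)$. Put $H=(1-\gamma)^{-1}$. Playing $x_t=(s_t,a_t)$ produces a reward $R_t\in[0,1]$ and a state $s_{t+1}$ from a fixed joint law. There are no resets. Every state has all $A$ actions unless we explicitly allow single-action states.

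**Action-gap regret.** With $Q^*$ and $V^*$ the optimal values,
$$\mathrm{Reg}(T)=\sum_{t=1}^T g_t,\qquad g_t=V^*(s_t)-Q^*(s_t,a_t).$$
Algorithms may depend on $S,A,\gamma,T$, and hard instances may depend on $T$. Ties are broken by a fixed ordering. A subscript $t$ on a table denotes its value before step $t$. Logarithms are natural unless marked, and $C$ denotes a universal constant.

## 3 Staged ensembles and D-RandQ

**Staged ensembles.** The parameters are a prior value $U\in[H,2H]$, a number of heads $J$, and stage lengths $M_0,M_1,\ldots\ge1$. For each $q$ there is also a joint law for $J$ probability vectors $W^j=(W^j_0,\ldots,W^j_{M_q})$. The algorithm runs as follows.

1. Initialize $B(s,a)=U$. Throughout, write $V(s)=\max_aB(s,a)$.
2. At time $t$, play an action maximizing $B_t(s_t,\cdot)$ and form the target $R_t+\gamma V_t(s_{t+1})$.
3. When a pair $x$ has collected the targets $Y_1,\ldots,Y_{M_q}$ of its stage $q$, commit
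$$B(x)\leftarrow\max_{j\le J}\Big\{W_0^jU+\sum_{i=1}^{M_q}W_i^jY_i\Big\}.$$

Weights are independent of the environment and independent across pairs and stages. Within a stage, the heads may depend on each other arbitrarily.

A head started at $U$ and updated with rates $w_i\in[0,1]$ has this form, with $W_0=\prod_i(1-w_i)$ and $W_i=w_i\prod_{k>i}(1-w_k)$. All values stay in $[0,U]$.

**Overhead.** Let $N_q=\sum_{i<q}M_i$ and $K=\#\{q:N_q<T\}$. Run the algorithm on the *null MDP*, which has one state, one action and zero rewards. Its overhead is
$$\Omega=K+\frac1U\,\mathbb E_{\rm null}\sum_{t=1}^TB_t .$$
The second term measures optimism that does not come from noise in the data. Some restriction on it is necessary, because a prior weight of order $M^{-1/2}$ reproduces a Hoeffding bonus.

**Beta ensembles.** Given $\kappa$ and $n_0$, use independent rates $w_i\sim\mathrm{Beta}(1/\kappa,(n_0+i-1)/\kappa)$. By stick-breaking, the heads have independent weights
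$$W^j\sim\mathrm{Dir}(n_0/\kappa,1/\kappa,\ldots,1/\kappa).$$

**D-RandQ.** Fix $\delta\in(0,1)$ and constants $c_\flat,c_0>0$. The algorithm of Anonymous (2027) maintains a Beta ensemble with
$$\ell=\log\frac{128SAT}{\delta},\quad \kappa=c_\flat\ell,\quad n_0=\lceil c_0\kappa\ell\rceil,\quad L=\Big\lceil\frac{\log(TH^2)}{\log(1/\gamma)}\Big\rceil,\quad M_q=\lfloor L(1+1/L)^q\rfloor .$$
This schedule has $M_q\le M_{q+1}\le(1+2/L)M_q$ and $K=O(L\log T)$.

D-RandQ also keeps $J$ *fast* heads, which start at $U$ and are never reset. Let $F(x)$ be their maximum. Actions are greedy for
$$Q(x)=\eta(x)F(x)+(1-\eta(x))B(x).$$
Here $\eta(x)=\eta_q=(M_q+1)^{-1/2}$ if the last visit to $x$ belonged to stage $q$, and $\eta(x)=\eta_0$ initially. Fast heads take convex steps towards $R_t+\gamma F_t(s_{t+1},a')$, where $a'$ is greedy for $Q_t(s_{t+1},\cdot)$. We need no other property of their rates.

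The certified choices are $U=2H$ and $J=\Theta(\ell)$. The experiments use $U=H$ and $J=16$.

## 4 Main results

**Theorem 1 (Exact rate of D-RandQ).** *Fix $S,A,\gamma,\delta,c_\flat,c_0$.*

*(a) Let $U=2H$. There is $C_1$ such that, for all large $T$, all $1\le J\le\log^2T$ and every MDP, with probability at least $1-1/\log T$,*
$$\mathrm{Reg}(T)\le C_1\frac{T\log\log T}{\log T}.$$

*(b) Fix also $J$ and $U\in[H,2H]$. There are $c_1>0$ and MDPs $\mathcal M_T$ on which*
$$\mathbb P\Big\{\mathrm{Reg}(T)\ge c_1\frac{T\log\log T}{\log T}\Big\}\longrightarrow1 .$$

All results of this section are proved in Appendix B.

*Remark.* Part (a) covers the certified parameters, and part (b) covers the parameter rules used in the experiments. Part (b) is asymptotic and does not cover $J=\Theta(\log T)$. Both rates transfer to Liu–Su $\gamma$-regret by Lemma 1 of Anonymous (2027).

The next result shows that a different law or schedule cannot remove the obstruction.

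**Theorem 2 (Lower bound for every staged ensemble).** *Consider a staged ensemble with $J$ heads and overhead at most $\Omega$. For $T\ge3$, $\epsilon,\nu\in(0,1)$ and an integer $n\ge(G\Omega)^2$, put*
$$G=\frac{10^3SAHJ\log T}{\epsilon^2},\qquad k(n)=\frac{\log\big(n/(G\Omega)^2\big)}{\log(1/\gamma)}.$$

*(a) If $n\le\sqrt{\nu T}/G$, some MDP with $S$ states and $A$ actions satisfies*
$$\mathbb P\Big\{\mathrm{Reg}(T)\ge\frac{T}{G\sqrt n}\Big\}\ge1-\exp\big\{-(1-\epsilon)(S-1)2^{-J}k(n)\big\}-\nu .$$

*(b) Suppose that $S\ge2+H\log T$ and single-action states are allowed. If $n\le T/G$, some MDP makes the same probability at least $1-\exp\{-2^{-J-2}k(n)\}-\epsilon$.*

**Theorem 3 (Upper bound for Beta ensembles).** *Let $\nu\in(0,1)$ and $\lambda=\log(6SAJK/\nu)$. Consider a Beta ensemble with $U=2H$, $\kappa\ge1$ and*
$$n_0\ge\max\{M_0,\kappa\lambda\},\qquad n_0+M_{q+1}\le(n_0+M_q)/\gamma\quad\text{for all }q. \tag{1}$$
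*Its overhead is at most $3JK^2n_0$. For $n\in(0,\infty]$, define*
$$k=\#\Big\{q<K:\frac{n_0^2}{81\kappa\lambda}<n_0+M_q\le n\Big\},\qquad f=\min\Big\{1,\ \frac12+\sqrt{\frac\lambda\kappa}+4\sqrt{\frac\kappa{n_0}}\Big\}.$$
*On every MDP, including those with single-action states, with probability at least $(1-f^J)^{Sk}-\nu$,*
$$\mathrm{Reg}(T)\le CH^2\log(HT)\Big[\sqrt{\kappa\lambda KSAT}+SAKn_0\Big]+9H^2T\sqrt{\frac{\kappa\lambda}{n}} .$$

*Remark.* The *geometric schedule* $M_q=\lceil\gamma^{-q}\rceil$ has $K\le2+\log T/\log(1/\gamma)$. It satisfies the second condition in (1) whenever $n_0\ge H$.

For fixed $S,A,\gamma$, take $\kappa=\log^3T$, $n_0=\log^6T$, $\nu=1/\log T$ and $n=\infty$. If $J\le\log T$ and $2^J/\log T\to\infty$, the overhead is polylogarithmic and the regret is $\widetilde O(\sqrt T)$ with probability tending to one.

**Corollary 1 (Few heads are no better than one).** *Fix $\gamma$, $0<\alpha<1/2$ and $\beta<1-\alpha$. Consider either of two settings:*

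- *$S,A\ge2$ are fixed and $\alpha<1/4$;*
- *$S=\lceil2+H\log T\rceil$, $A=2$, and single-action states are allowed.*

*Every staged ensemble with $2^J=o(\log T)$ and $\Omega\le T^\alpha$ has $\mathbb P\{\mathrm{Reg}(T)>T^\beta\}\to1$ on some sequence of MDPs. Conversely, a single Beta head with $\Omega\le T^\alpha$ achieves regret $\widetilde O(T^{1-\alpha})$ on every MDP, with probability tending to one.*

**Corollary 2 (The transition).** *Fix $S,A,\gamma$, $\alpha>0$ and $1/2<\beta<1-\alpha$. Let $J\le\log T$, and put*
$$\mu=\frac{2^{1-J}\log T}{\log(1/\gamma)},\qquad\beta'=\max\{\beta,3/4\}.$$
*Let $P^*$ be the infimum, over staged ensembles with $J$ heads and $\Omega\le T^\alpha$, of $\sup_{\mathcal M}\mathbb P\{\mathrm{Reg}(T)>T^\beta\}$. Then*
$$1-e^{-(S-1)\mu(1-\alpha-\beta')_+}-o(1)\le P^*\le1-e^{-S\mu(1-\alpha-\beta)}+o(1).$$

*Remark.* For $\beta\ge3/4$ the two sides differ only in $S-1$ versus $S$. The quantity $1-\alpha-\beta$ is the gain over one head in the regret exponent. At a fixed failure probability, each extra head doubles this gain in both bounds.

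**Proposition 1 (Two heads with real-valued rates).** *Fix $S,A,\gamma$. Use the geometric schedule with $U=2H$, $\kappa=\log^3T$ and $n_0=\log^4T$. In a stage of length $M$, draw independent standard normals $Z_1,\ldots,Z_M$ with average $\bar Z$, and use the two weight vectors*
$$W_0^\pm=\frac{n_0}{n_0+M},\qquad W_i^\pm=\frac{1\pm\sqrt\kappa\,(Z_i-\bar Z)}{n_0+M}.$$
*Commit the larger head, clipped above at $U$. The overhead is $O(\log^6T)$, and on every MDP the regret is $\widetilde O(\sqrt T)$ with probability tending to one.*

*Remark.* These weights arise from the real learning rates $w_i=W_i/(W_0+\cdots+W_i)$. The two heads form a one-dimensional sketch of an empirical Bernstein bonus, in the spirit of Ash et al. (2022). The optimism argument adapts the monotonicity idea of Zhang et al. (2021).

### 4.1 Overview of the approach

On a continuing loop, one commit can shrink the inherited optimism by at most a factor $\gamma$. An algorithm with small overhead must therefore pass through many stages whose prior weight is far below the sampling noise. We call these stages *exposed*.

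With nonnegative weights, every head is an increasing function of the reward noise. Harris's inequality then shows that all heads of an exposed stage fall short together with probability at least about $2^{-J}$. No coupling of the weights avoids this.

Optimistic errors in the successor's value could still hide the shortfall. Our instances send the noisy action to a state whose value is almost free of such errors. The competing action is a slightly suboptimal self-loop, so one low commit traps the learner for the rest of the run.

D-RandQ has order $\log T$ stages each time its stage length doubles. With a fixed number of heads, one of these stages has all heads low by order $\sqrt{\log\log T}$ standard deviations. Balancing that deviation against the prior weight gives the rate in Theorem 1.

## 5 Conclusion

With a fixed number of heads, the guarantee for D-RandQ improves to $T\log\log T/\log T$ and no further. For staged ensembles in the settings of Corollary 1, randomization improves the overhead–regret exponents only once $2^J$ reaches order $\log T$. This barrier comes from restricting learning rates to $[0,1]$.

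We do not prove a matching lower bound for D-RandQ at its certified ensemble size. Theorem 2 does not cover persistent heads or data-dependent rates. A gap also remains in Corollary 2 for $\beta<3/4$.

## A Technical conventions and imported results

**Probability space.** Give each pair an independent i.i.d. sequence of reward–successor samples, consumed in order. Draw the weights of all stages in advance. Events defined by the samples and weights of different stages are then independent, whether or not those stages are reached.

A stage's weights affect nothing before its commit. Conditional on all other randomness, its completion and its targets are therefore fixed, while its weights keep their law. This also holds for the slow heads of D-RandQ, as in Lemma 7 of Anonymous (2027).

**Notation.** For a stage of pair $x$, put $X_i=R_i+\gamma V^*(s_i')$ and $y_i=X_i-Q^*(x)$. The $X_i\in[0,H]$ are i.i.d. with mean $Q^*(x)$. Norms and inner products of weight vectors omit coordinate $0$. For staged ensembles, set $\eta_q=0$ and $Q=B$.

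**The null MDP.** Let $\bar W_q=\max_jW_0^j$ in stage $q$. On the null MDP, the value during stage $q$ is $U\omega_q$, where
$$\omega_0=1,\qquad\omega_{q+1}=\bar W_q+(1-\bar W_q)\gamma\omega_q. \tag{2}$$
With $h_q=\mathbb E\bar W_q$ and $m_q=\mathbb E\omega_q$, this gives
$$m_{q+1}=h_q+(1-h_q)\gamma m_q\ge\max\{h_q,\gamma m_q\},\qquad\Omega=K+\sum_{q<K}\min\{M_q,T-N_q\}\,m_q. \tag{3}$$

**Imported results.** Besides the inequalities of Chernoff, Hoeffding and Bernstein, we use the following.

- *Harris (1960).* Decreasing events of independent real random variables are positively correlated.
- *Ball (1986).* If $\xi$ is uniform on $[-1/2,1/2]^M$ and $\|w\|_2=1$, the density of $\langle w,\xi\rangle$ is at most $\sqrt2$.
- *Berry–Esseen* (see Shevtsova, 2010). For independent centered $\xi_i$ with total variance $\sigma^2$, the distribution function of $\sum_i\xi_i/\sigma$ is within $\sum_i\mathbb E|\xi_i|^3/\sigma^3$ of the standard normal one, $\Phi$.
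- *Maurer (2003).* For independent $\xi_i\ge0$, $\mathbb P\{\sum_i(\mathbb E\xi_i-\xi_i)\ge t\}\le\exp(-t^2/(2\sum_i\mathbb E\xi_i^2))$.

## B Proofs of the main results

**Proof roadmap.** The lower bounds use the count of exposed stages and the joint shortfall estimate (Lemmas 1–2). Lemmas 3–4 turn a shortfall into regret. The upper bounds use the estimates of Lemmas 5–7 and the recursion of Lemma 8.

### B.1 Proof of Theorem 2

Put $\tau=\epsilon/(60J)$ and $\Delta=\tau/\sqrt n$, so that $T\Delta/(2H)\ge T/(G\sqrt n)$. Lemma 1 with $b=1/G$ supplies at least $k(n)$ exposed stages. Each has $N_{q+1}<n$ and $m_{q+1}\sqrt{M_q}\le1/G$.

**Part (a).** Use the hub instance $\mathcal M(n,\Delta)$ of Appendix D. In an exposed stage, (3) and Markov's inequality give
$$\mathbb P\{U\bar W_q\sqrt{M_q}>\tau\}\le\frac U{G\tau}\le\frac\epsilon2 .$$
Outside this event $\bar W_q\le1/2$, so every head has $\|W^j\|_2\ge1/(2\sqrt{M_q})$. Both $UW_0^j$ and $\Delta$ are then at most $2\tau\|W^j\|_2$.

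The stage is therefore $\tau$-fatal, in the sense of (10), whenever $\langle W^j,\xi\rangle<-5\tau\|W^j\|_2$ for all $j$. By Lemma 2, it is fatal with probability at least
$$(1-\epsilon/2)\,2^{-J}(1-30\tau J)\ge(1-\epsilon)2^{-J}.$$
These events are independent over the $S-1$ gates and the exposed stages.

It remains to bound the two error terms in Lemma 3. We have $pt_*=2Sn$, $p\le10Sn/T\le1$ and $\Omega\le n$. Lemmas 3 and 4(a) give
$$\mathbb E\Psi\le pAU(\Omega+2SnJH)\le\frac{60AS^2H^2Jn^2}{T}\le\frac{\tau\nu}2,$$
where the last step uses $n^2/T\le\nu/G^2$. Hence $\mathbb P\{\Psi>\tau\}\le\nu/2$. Also $n\ge G^2$ and $\nu\ge1/T$ imply $Se^{-n/4}\le\nu/2$. Lemma 3 completes the proof.

**Part (b).** Use a single gate, with the rewards and safe self-loops of Appendix D, and start there. Its risky action leads to a deterministic path of $D=S-1$ single-action states. Each pays $1/2$, and the last returns to the gate.

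Write $v=H/2$. As in the first paragraph of the proof of Lemma 3, safe actions have gap at least $\Delta/H$ and committed value at least $v$.

The risky pair and the path states are each used once per circuit. During its stage $q$, each of them therefore reads the stage-$q$ value of the next path state. Define $\omega_{D,q}=\omega_{d,0}=1$ and, for $d<D$,
$$\omega_{d,q+1}=\bar W_{d,q}+(1-\bar W_{d,q})\gamma\omega_{d+1,q},$$
using the weights of path state $d$. Induction gives $B(d)-v\le U\omega_{d,q}$ during stage $q$. Comparison with (3) gives $\mathbb E\omega_{d,q}\le m_q+\gamma^{D-d}$, and $\gamma^{D-1}\le1/T$.

For an exposed stage of the risky pair, it follows that
$$\mathbb E\big[(\bar W_q+\gamma\omega_{1,q})\sqrt{M_q}\big]\le(2m_{q+1}+1/T)\sqrt{M_q}\le3/G .$$
Call the stage *good* if $U(\bar W_q+\gamma\omega_{1,q})\sqrt{M_q}\le\tau$. It fails to be good with probability at most $3U/(G\tau)\le\epsilon/2$. Thus at least half the exposed stages are good with probability at least $1-\epsilon$.

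Condition on all weights. In a good stage, head $j$ is at most $v+4\tau\|W^j\|_2+\langle W^j,\xi\rangle$. By Lemma 2, these bounds are all below $v$ with probability at least $2^{-J-1}$, independently over stages.

If this happens in some good stage, the learner makes fewer than $n$ circuits. They take at most $Sn\le T/2$ steps, so the regret is at least $T\Delta/(2H)$. ∎

### B.2 Proof of Theorem 3

**Overhead.** We have $h_q\le Jn_0/(n_0+M_q)$. By (1) and (3), the sequence $(n_0+M_q)m_q$ starts at most at $2n_0$ and increases by at most $2Jn_0$ per stage. Hence $\Omega\le3JK^2n_0$.

**A good event.** Write $\varepsilon_M=\sqrt{\kappa\lambda/(n_0+M)}$. Let $\mathcal E$ be the event that, in every completed stage, the data satisfy (11) and (12) of Lemma 5 and every head satisfies
$$W_0U+\sum_iW_iX_i\ge\frac{n_0U+\sum_iX_i}{n_0+M}-8H\varepsilon_M,\qquad W_0U+\sum_iW_iY_i\le\frac{n_0U+\sum_iY_i}{n_0+M}+8H\varepsilon_M. \tag{4}$$
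Lemmas 5 and 6 give $\mathbb P(\mathcal E^c)\le SAK(4+2J)e^{-\lambda}\le\nu$.

**Approximate optimism.** Call $W_0U+\sum_iW_iX_i$ a *baseline head*. On $\mathcal E$, each baseline head is at least
$$Q^*(x)+\frac{n_0H}{n_0+M}-9H\varepsilon_M .$$
This is at least $Q^*(x)$ when $n_0+M\le n_0^2/(81\kappa\lambda)$. It is at least $Q^*(x)-\zeta$ when $n_0+M>n$, where $\zeta=9H\sqrt{\kappa\lambda/n}$.

Fix one optimal action $a^*(s)$ at each state. These pairs have $Sk$ stages of intermediate length. Say that such a stage *misses* if its data satisfy (12) but all its baseline heads are below $Q^*(x)$. Misses are independent, and each has probability at most $f^J$ by Lemma 7. With probability at least $(1-f^J)^{Sk}-\nu$, the event $\mathcal E$ holds and there is no miss.

On this event, for all $s$ and $t$,
$$B_t(s,a^*(s))\ge V^*(s)-H\zeta. \tag{5}$$
Indeed, if (5) holds before a commit, then $Y_i\ge X_i-\gamma H\zeta$. The new value of an optimal pair is then at least $Q^*(x)-\zeta-\gamma H\zeta=Q^*(x)-H\zeta$.

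**Regret.** On $\mathcal E$, a commit from visit times $t_1<\cdots<t_M$ satisfies
$$B(x)-Q^*(x)\le\frac{n_0U}{n_0+M}+9H\varepsilon_M+\frac\gamma{n_0+M}\sum_{i=1}^M\big(V_{t_i}(s_{t_i+1})-V^*(s_{t_i+1})\big). \tag{6}$$
Use the notation of Lemma 8. Greediness gives $\boldsymbol d\le\boldsymbol u$, so $\boldsymbol u\le\boldsymbol r+\gamma\boldsymbol A\boldsymbol u$.

The column sums of $\gamma\boldsymbol A$ are at most $1$, and its row sums are at most $\gamma$. Substituting the recursion $m=\lceil H\log(UT)\rceil$ times gives
$$\|\boldsymbol u\|_1\le m\|\boldsymbol r\|_1+\gamma^mUT\le m\|\boldsymbol r\|_1+1. \tag{7}$$
Finally, (5) and greediness give $g_t\le u_t+H\zeta$. Summing over $t$ proves the theorem. ∎

### B.3 Proof of Theorem 1

Throughout, $T$ is large and implicit constants depend on the fixed parameters.

**Part (a).** Take $\nu=1/\log T$ and $n=n_0^2/(81\kappa\lambda)$ in Section B.2. Then (1) holds, $\lambda=O(\log\log T)$ and $k=0$. Moreover,
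$$\zeta=81H\kappa\lambda/n_0=O(\log\log T/\log T).$$
The derivations of (4)–(6) did not use the action rule, so they hold for D-RandQ on $\mathcal E$.

Call a pair *young* if it has not committed, or if its last commit came from a stage with $M\le n_0/10$. By (4) and (5), a young pair has
$$B(x)\ge\tfrac{10}{11}U-8H\sqrt{\kappa\lambda/n_0}-H\zeta .$$
Consequently $Q(x)\ge(1-\eta_0)B(x)\ge3H/2$. Every other pair has
$$|Q(x)-B(x)|\le\zeta':=U\sqrt{10/n_0}=O(1/\log T).$$

Put $\tilde u_t=(Q_t(x_t)-Q^*(x_t))_+$. Applying these two cases to $(s_t,a^*(s_t))$ gives
$$g_t\le\tilde u_t+H\zeta+\zeta'. \tag{8}$$

Now let $x'$ maximize $B_t(s_t,\cdot)$. If $x'$ is not young, then $V_t(s_t)\le Q_t(x_t)+\zeta'$. If it is young, then $\tilde u_t\ge H/2$ and $V_t(s_t)\le Q_t(x_t)+\eta_0U$. In both cases,
$$d_t\le(1+4\eta_0)\tilde u_t+\zeta'.$$

We also have $\tilde u_t\le u_t+U\eta_t(x_t)$. Summing stage by stage and using Cauchy–Schwarz,
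$$\sum_t\eta_t(x_t)\le SAL+3\sqrt{KSAT}. \tag{9}$$
Lemma 8, whose column sums are here at most $1+2/L$, yields
$$\|\tilde{\boldsymbol u}\|_1\le\widetilde O(\sqrt T)+\gamma(1+2/L)\big[(1+4\eta_0)\|\tilde{\boldsymbol u}\|_1+\zeta'T\big].$$
The coefficient of $\|\tilde{\boldsymbol u}\|_1$ on the right tends to $\gamma<1$. Hence $\|\tilde{\boldsymbol u}\|_1=O(T/\log T)$, and (8) proves the claim.

**Part (b).** Use the hub instance $\mathcal M(n,\Delta)$ with
$$z=\sqrt{\frac{\log\ell}{2J}},\qquad M_*=\frac{(200Un_0)^2}{\kappa z^2},\qquad\Delta=\frac z{100}\sqrt{\frac\kappa{2M_*}},\qquad n=\lceil\ell^6\rceil .$$
Then $M_*=\Theta(\ell^3/\log\ell)$ and $\Delta=\Theta(\log\log T/\log T)$. At least $L/4$ stages have length in $[M_*,2M_*]$, and each has $N_{q+1}\le2KM_*<n$.

Fix such a stage, of length $M$. Write each head's weights as normalized independent gamma variables $\Gamma_0,\ldots,\Gamma_M$, with shapes $n_0/\kappa,1/\kappa,\ldots,1/\kappa$. For $i\ge1$ and a fixed integer $r\ge1$, we have $\mathbb E\Gamma_i^r\sim(r-1)!/\kappa$. Chebyshev's inequality gives, uniformly over these stages,
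$$\Gamma_0=(1+o_{\mathbb P}(1))\frac{n_0}\kappa,\qquad\sum_{i\ge1}\Gamma_i^r=(1+o_{\mathbb P}(1))\frac{(r-1)!\,M}\kappa\quad(r=1,2,3).$$
Since $n_0=o(M)$, with probability at least $1/2$ all $J$ heads satisfy
$$W_0\le\frac{2n_0}M,\qquad\|W\|_2\ge\frac12\sqrt{\frac\kappa M},\qquad\frac{\|W\|_3^3}{\|W\|_2^3}\le3\sqrt{\frac\kappa M}.$$

Condition on such weights. The reward noise has standard deviation $48^{-1/2}>1/7$. Berry–Esseen gives
$$\mathbb P\{\langle W^j,\xi\rangle<-z\|W^j\|_2/7\}\ge\Phi(-z)-O(z/\ell)\ge\ell^{-1/(2J)},$$
because $\Phi(-z)=\ell^{-1/(4J)+o(1)}$. By Lemma 2, this happens for all heads with probability at least $\ell^{-1/2}$.

On that event, and once $z\ge14$, the left side of (10) with $\psi=1$ is at most
$$\Big(\frac1{100}+\frac1{100}-\frac1{28}\Big)z\sqrt{\frac\kappa M}+\frac U{\sqrt M}<0 .$$
The first two fractions account for $UW_0$ and $\Delta$. Thus some stage is $1$-fatal with probability at least $1-\exp(-L\ell^{-1/2}/8)$, which tends to one.

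Finally $p=\widetilde O(1/T)$, so Lemmas 3 and 4(b) give $\mathbb E\Psi=\widetilde O(T^{-1/2})$. By Lemma 3, the regret is at least $T\Delta/(2H)$ with probability tending to one. ∎

### B.4 Proofs of the corollaries

Take $\epsilon=\nu=1/\log T$, so that $G$ is polylogarithmic.

**Corollary 2.** For the lower bound, we may assume $\alpha+\beta'<1$. Apply Theorem 2(a) with $\Omega=T^\alpha$ and $n=\lfloor T^{2(1-\beta')}/G^3\rfloor$. Its conditions hold for large $T$, and $T/(G\sqrt n)>T^\beta$. Moreover,
$$k(n)=(2(1-\alpha-\beta')+o(1))\frac{\log T}{\log(1/\gamma)}.$$

For the upper bound, apply Theorem 3 with the geometric schedule and
$$\kappa=\log^3T,\qquad n_0=T^\alpha/\log^4T,\qquad n=T^{2(1-\beta)}\log^4T .$$
The overhead is $o(T^\alpha)$, and the regret bound is $o(T^\beta)$. We have $f^J=(1+o(1))2^{-J}$ and $k=(2(1-\alpha-\beta)+o(1))\log T/\log(1/\gamma)$. The inequality $(1-x)^m\ge e^{-mx}-1/m$ for $x\in[0,1]$ finishes the proof. ∎

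**Corollary 1.** We may increase $\beta$ while keeping $\beta<1-\alpha$. In the first setting, take $\beta>3/4$ and apply Corollary 2, where now $\mu\to\infty$. In the second, take $\beta>1/2$ and apply Theorem 2(b) with $n=\lfloor T^{2(1-\beta)}/G^3\rfloor$. Then $2^{-J}k(n)\to\infty$.

For the converse, use Theorem 3 with the geometric schedule, $J=\kappa=1$, $n_0=T^\alpha/\log^3T$ and $n=n_0^2/(81\lambda)$. Here $k=0$. ∎

### B.5 Proof of Proposition 1

On the null MDP, the targets are constant within a stage, so the Gaussian terms cancel. The overhead calculation in Section B.2 applies and gives $O(\log^6T)$.

Write $\|Y-\bar Y\|_2$ for the norm of the centered targets. The larger head equals
$$\frac{n_0U+\sum_iY_i+\sqrt\kappa\,|Z|\,\|Y-\bar Y\|_2}{n_0+M},$$
where $Z$ is standard normal conditional on the targets.

Take $\nu=1/\log T$, so that $\lambda=O(\log\log T)$. With probability at least $1-\nu-2SAK\sqrt{\lambda/\kappa}$, which tends to one, every completed stage satisfies (11), (12) and
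$$2\sqrt{\lambda/\kappa}\le|Z|\le\sqrt{2\lambda}.$$
The upper bound on $|Z|$, together with $\|Y-\bar Y\|_2\le H\sqrt M$, gives (6).

We prove $B\ge Q^*$ by induction over commits. The hypothesis gives $c_i:=Y_i-X_i\in[0,U]$. By (11) and the triangle inequality,
$$\|y\|_2\le\|Y-\bar Y\|_2+\|c\|_2+H\sqrt{\lambda/2}.$$
Also $2\sqrt\lambda\|c\|_2\le2\sqrt{\lambda U\sum_ic_i}\le\sum_ic_i+\lambda U$. Inequality (12) now gives
$$-\sum_iy_i\le2\sqrt\lambda\,\|Y-\bar Y\|_2+\sum_ic_i+7H\lambda .$$
Since $n_0(U-Q^*(x))\ge n_0H\ge7H\lambda$, the larger head is at least $Q^*(x)$. Clipping at $U$ preserves this.

Thus $g_t\le u_t$, and Lemma 8 with (7) gives the regret bound. ∎

## C Exposed stages

**Lemma 1 (Small overhead forces exposed stages).** *Suppose the overhead is at most $\Omega$. Let $b\in(0,1)$, and let $n$ be an integer with $\Omega^2/b^2\le n\le T$. At least $\log(b^2n/\Omega^2)/\log(1/\gamma)$ stages satisfy $N_{q+1}<n$ and $m_{q+1}\sqrt{M_q}\le b$.*

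*Proof.* Averaging over the first $n$ steps on the null MDP gives a stage $q_*$ with $N_{q_*}<n$ and $m_{q_*}\le\Omega/n$. Put $\theta=b^2/\Omega$, so that $\Omega/n\le\theta<1$.

Call $q<q_*$ a *record* if $m_{q+1}<\min_{i\le q}m_i$. By (3), each record multiplies the running minimum by a factor of at least $\gamma$. That minimum starts at $1$ and ends at most at $\Omega/n$. If $k$ records have $m_{q+1}\le\theta$, it follows that $\gamma^k\theta\le\Omega/n$. This is the claimed count.

Each of these records satisfies $m_{q+1}^2M_q\le\theta\,m_qM_q\le\theta\Omega=b^2$. ∎

**Lemma 2 (Heads fall short together).** *Let $w^1,\ldots,w^J$ be nonzero nonnegative vectors, and let $\xi$ be uniform on $[-1/4,1/4]^M$. For $x\ge0$, the events $E_j=\{\langle w^j,\xi\rangle<-x\|w^j\|_2\}$ satisfy*
$$\mathbb P\Big(\bigcap_jE_j\Big)\ge\prod_j\mathbb P(E_j)\ge2^{-J}(1-6xJ).$$

*Proof.* The events are decreasing, so Harris's inequality gives the first bound. Each $\langle w^j,\xi\rangle/\|w^j\|_2$ is symmetric, and Ball's theorem bounds its density by $2\sqrt2<3$. Thus $\mathbb P(E_j)\ge(1/2-3x)_+$. Bernoulli's inequality gives the second bound. ∎

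## D The hub instance

Let $\Delta\in(0,1/4]$, $t_*=\lfloor T/4\rfloor$ and $p=2Sn/t_*\le1$. The MDP $\mathcal M(n,\Delta)$ has a *hub* $o$, where the run starts, and $S-1$ *gates*.

- At the hub, all actions have the same law. With probability $1-p$ the learner stays and receives $1/2$. Otherwise it *exits* to a uniformly random gate and receives $1$.
- At each gate, one *risky* action returns to the hub and pays $1/2+\Delta+\xi$, with $\xi$ uniform on $[-1/4,1/4]$.
- All other gate actions are *safe*. They pay $1/2$ and stay at the gate.

Put $v=H/2$, so that $1/2+\gamma v=v$. Let $e_u=(V(o)-v)_+$ just before the $u$-th step taken at the hub, with $e_u=0$ if that step does not occur by time $T$. Write $E=\sum_{u\le t_*}e_u$.

Let $\Psi$ be the sum of $(V_t(o)-v)_+$ over the risky plays that follow exits among the first $t_*$ hub steps. Stage $q$ of a risky pair is *$\psi$-fatal* if $N_{q+1}<n$ and its weights and reward noise satisfy
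$$UW_0^j+\Delta+\psi\|W^j\|_2+\langle W^j,\xi\rangle+\eta_qU<0\quad\text{for all }j. \tag{10}$$

**Lemma 3 (One fatal stage traps the learner).** *For a staged ensemble or D-RandQ,*
$$\mathbb P\Big\{\mathrm{Reg}(T)\ge\frac{T\Delta}{2H}\Big\}\ge\mathbb P\{\text{some stage is }\psi\text{-fatal}\}-\mathbb P\{\Psi>\psi\}-Se^{-n/4}.$$
*Moreover, $\mathbb E\Psi\le p(\mathbb EE+AUK)$.*

*Proof.* All mean rewards are at least $1/2$, so $V^*\ge v$ everywhere and $V^*(s)\ge v+\Delta$ at a gate. A safe action therefore has gap $(1-\gamma)V^*(s)-1/2\ge\Delta/H$. By induction its committed value is always at least $v$, since its targets are then at least $1/2+\gamma v$.

In D-RandQ, the fast heads of hub and safe pairs stay at least $v$, and those of risky pairs stay at least $v-1/4$. This follows by induction from the possible targets:

- A hub target is at least $\min\{1/2+\gamma v,\ 1+\gamma(v-1/4)\}=v$.
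- A risky target is at least $1/4+\gamma v=v-1/4$.
- A safe target reads the pair's own fast value, because the played action is greedy. It is therefore at least $v$.

Hence safe pairs have $Q\ge v$ for both kinds of algorithm.

The hub transitions, in order of use, are i.i.d. Extend them by independent copies if fewer than $t_*$ occur. Among the first $t_*$, the number of exits to a given gate is binomial with mean at least $2n$. Except with probability $Se^{-n/4}$, every gate receives at least $n$ exits.

Suppose this holds, that $\Psi\le\psi$, and that some stage $q$ is $\psi$-fatal. Assume for contradiction that fewer than $T/2$ safe actions are played. Each risky play is preceded by its own exit, so more than $t_*$ hub steps occur. Every risky action is then played at least $n$ times before hub step $t_*+1$.

In particular, the fatal stage is completed, and its reads are counted in $\Psi$. Since $W_i^j\le\|W^j\|_2$, head $j$ minus $v$ equals
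$$W_0^j(U-v)+\sum_iW_i^j\big[\Delta+\xi_i+\gamma(V_{t_i}(o)-v)\big]\le UW_0^j+\Delta+\langle W^j,\xi\rangle+\psi\|W^j\|_2 .$$
By (10), this pair has $Q\le B+\eta_qU<v$ after its commit. It is never played again, which contradicts $N_{q+1}<n$. So at least $T/2$ safe actions are played, proving the first claim.

For the second claim, let $\chi_u$ indicate an exit and $I_u$ a commit at hub step $u$. The value $V(o)$ changes only at hub commits, so
$$\Psi\le\sum_{u\le t_*}\chi_u(e_u+UI_u).$$
Both $e_u$ and $I_u$ are determined before $\chi_u$ is drawn, and $\sum_uI_u\le AK$. Taking expectations finishes the proof. ∎

**Lemma 4 (The hub carries little optimism).**

*(a) For a staged ensemble, $\mathbb EE\le AU(\Omega-K+t_*pJH)$.*

*(b) For D-RandQ under the assumptions of Theorem 1(b), $\mathbb EE\le\widetilde O(\sqrt T)+O(pt_*)$.*

*Proof.* (a) Fix a hub action $a$, and define $\omega_q$ from its weights by (2). Using its exit indicators in stage $q$, set
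$$\phi_0=0,\qquad\phi_{q+1}=\gamma\phi_q+\sum_j\sum_{i\ge1}W_i^j\chi_i .$$
Then $\mathbb E\phi_q\le pJH$.

We claim that $B(o,a)-v\le U(\omega_q+\phi_q)$ during stage $q$. This holds for $q=0$. Whenever $a$ is played, $V(o)=B(o,a)$, so the claim for $q$ gives
$$Y_i-v\le\gamma U(\omega_q+\phi_q)+U\chi_i .$$
Substituting into each head proves the claim for $q+1$.

Each action is played at most $t_*$ times in the first $t_*$ hub steps. Sum the claim over those possible plays and over actions, take expectations, and use (3).

(b) Let $a_u$ be the action at hub step $u$. Since $F(o,\cdot)\ge v$, comparing $a_u$ with a maximizer of $B(o,\cdot)$ gives
$$(1-\eta_0)e_u\le(B(o,a_u)-v)_++U\eta(o,a_u).$$

Apply Lemma 6 with $\lambda=2\log T$. Except with probability $1/T$, every hub commit satisfies
$$B(o,a)-v\le\frac{n_0U+\sum_u(\gamma e_u+U\chi_u)}{n_0+M_q}+4U\sqrt{\frac{2\kappa\log T}{n_0+M_q}},$$
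where the sum runs over the hub steps of that stage. The commit is used for at most $(1+2/L)M_q$ plays of $a$.

Summing over $u\le t_*$, and using (9) and Cauchy–Schwarz over stages,
$$(1-\eta_0)E\le(1+2/L)\Big(\gamma E+U\sum_{u\le t_*}\chi_u\Big)+\widetilde O(\sqrt T).$$
Since $1-\eta_0-\gamma(1+2/L)\to1-\gamma>0$, we can rearrange and take expectations. The exceptional event contributes at most $U$. ∎

## E Probabilistic inputs and the error recursion

**Lemma 5 (Data deviations).** *Each of the following fails with probability at most $2e^{-\lambda}$:*
$$\Big|\sum_iy_i\Big|\le H\sqrt{M\lambda/2}, \tag{11}$$
$$-\sum_iy_i\le2\sqrt\lambda\,\|y\|_2+3H\lambda. \tag{12}$$

*Proof.* The first is Hoeffding's inequality. For the second, let $\sigma^2=\mathbb Ey_1^2$. Bernstein's inequality gives $-\sum_iy_i\le\sqrt{2M\sigma^2\lambda}+H\lambda$. Maurer's inequality, with $\mathbb Ey_i^4\le H^2\sigma^2$, gives
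$$\|y\|_2^2\ge M\sigma^2-\sqrt{2M\sigma^2H^2\lambda}\ge M\sigma^2/2-H^2\lambda .$$
Each fails with probability at most $e^{-\lambda}$. Eliminating $M\sigma^2$ yields (12). ∎

**Lemma 6 (Dirichlet concentration).** *Let $W$ be the weights of a Beta head, and fix $x_0,\ldots,x_M\in[0,U]$. In either direction, $\sum_{i\ge0}W_ix_i$ deviates from its mean $\bar x$ by more than $4U\sqrt{\kappa\lambda/(n_0+M)}$ with probability at most $e^{-\lambda}$.*

*Proof.* Represent $W$ by independent gamma variables $\Gamma_i$ with shapes $a_i$, whose total is $\bar a=(n_0+M)/\kappa$. Deviations above $U$ are impossible.

For $\varepsilon\le U$, put $c_i=\pm(x_i-\bar x)-\varepsilon$ and $t=\varepsilon/(8U^2)$. Then $|tc_i|\le1/4$ and $\sum_ia_ic_i=-\bar a\varepsilon$. Using $-\log(1-u)\le u+u^2$ for $|u|\le1/2$,
$$\mathbb P\Big\{\sum_i\Gamma_ic_i>0\Big\}\le\prod_i(1-tc_i)^{-a_i}\le e^{\bar a(-t\varepsilon+4t^2U^2)}=e^{-\bar a\varepsilon^2/(16U^2)}.$$
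Taking $\varepsilon=4U\sqrt{\lambda/\bar a}$ proves the lemma. ∎

**Lemma 7 (A Beta head is optimistic about half the time).** *Under the assumptions of Theorem 3, conditional on data satisfying (12), a baseline head is below $Q^*(x)$ with probability at most $f$.*

*Proof.* We may assume $f<1$, which implies $n_0\ge3\lambda$. Put $y_0=U-Q^*(x)\in[H,2H]$. With the gamma variables above, the event is $\Sigma:=\sum_{i\ge0}\Gamma_iy_i<0$.

The variance of $\Sigma$ is $\sigma^2=(n_0y_0^2+\|y\|_2^2)/\kappa$, where the norm omits $y_0$. By (12),
$$\mathbb E\Sigma\ge-2\sqrt\lambda\,\|y\|_2/\kappa\ge-2\sqrt{\lambda/\kappa}\,\sigma .$$

Split each $\Gamma_i$ into $m$ independent gamma variables of shape $a_i/m$. A gamma variable of shape $a$ has absolute third central moment at most $a(a+1)(a+2)+a^3$. Applying Berry–Esseen and letting $m\to\infty$ bounds the normal approximation error by
$$\frac{2\sum_{i\ge0}a_i|y_i|^3}{\sigma^3}\le\frac{4H}\sigma\le4\sqrt{\frac\kappa{n_0}} .$$
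Hence $\mathbb P\{\Sigma<0\}\le\Phi(2\sqrt{\lambda/\kappa})+4\sqrt{\kappa/n_0}\le f$. ∎

The last lemma is a form of the occurrence recursion of Anonymous (2027).

**Lemma 8 (Error recursion).** *Suppose that $U=2H$, that (1) holds, and that every commit satisfies (6). Define*
$$u_t=(B_t(x_t)-Q^*(x_t))_+,\qquad d_t=(V_t(s_t)-V^*(s_t))_+ .$$
*Then $\boldsymbol u\le\boldsymbol r+\gamma\boldsymbol A\boldsymbol d$ for a nonnegative vector $\boldsymbol r$ and a nonnegative matrix $\boldsymbol A$. The row sums of $\boldsymbol A$ are at most $1$, its column sums are at most $\max_{q<K}M_{q+1}/(n_0+M_q)\le1/\gamma$, and*
$$\|\boldsymbol r\|_1\le CH\big[\sqrt{\kappa\lambda KSAT}+SAKn_0\big].$$

*Proof.* If $x_t$ has not committed, set $r_t=U$ and leave row $t$ empty. Otherwise, let its last commit use visit times $t_1<\cdots<t_M$. For $i<M$ no commit occurs at time $t_i$, so
$$V_{t_i}(s_{t_i+1})-V^*(s_{t_i+1})\le d_{t_i+1}.$$
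Put $1/(n_0+M)$ in column $t_i+1$ of row $t$ for each $i<M$. Bound the last summand of (6) by $U$, and set
$$r_t=\frac{(n_0+1)U}{n_0+M}+9H\varepsilon_M .$$

Each column belongs to a single sample. A commit from stage $q$ appears in at most $M_{q+1}\le2(n_0+M_q)$ rows. This proves the matrix bounds.

A pair with $n_x$ visits contributes to $\|\boldsymbol r\|_1$ at most
$$M_0U+\sum_{q\text{ completed}}\Big[2(n_0+1)U+18H\sqrt{\kappa\lambda(n_0+M_q)}\Big]\le CH\big[Kn_0+\sqrt{\kappa\lambda Kn_x}\big],$$
where we used $\kappa\lambda\le n_0$. Summing over pairs with $\sum_x\sqrt{n_x}\le\sqrt{SAT}$ completes the proof. ∎
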